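# A Six-Decibel Barrier for Stable Solution-Adaptive ℓ₁ Denoising of Non-Sparse Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solution-adaptive fixed-point iterations (SAFI) reconstruct an image through weighted ℓ₁-analysis problems whose masks are computed from the previous iterate. We ask how much a richer mask generator can achieve for unconstrained denoising in white Gaussian noise. Our lower bounds allow arbitrary filters and arbitrary locally Lipschitz generators.

Suppose that each pixel of a large image, given the others, is spread over many more noise-sized intervals than there are channels. Then, with high probability, no Lyapunov-stable fixed point improves on the noisy input by more than 6.02 dB, up to a vanishing term. The constant is sharp on an example for which one mask computed from the data gives an arbitrarily large gain. Damping with step α moves the sharp barrier to 20 log₁₀(2/α) dB.

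We also treat centered Gaussian images in high dimension, with contractive updates and a spectrum bounded from below. If all variances exceed that of the noise, one channel reproduces the Wiener filter. If a fixed fraction of them is smaller by a fixed factor, the least excess risk with $N_C$ channels has order $N_C^{-2}$. The construction that attains this rate uses non-convolutional filters.

## 1 Introduction

Variational methods estimate an image $x^\star\in\mathbb R^N$ from data $y=Hx^\star+n$ by balancing a data fidelity against a regularizer. Filter-based regularizers perform markedly better when their strength varies across the image. The required masks can be computed once from the data [2, 3] or repeatedly from the current reconstruction [1, 4, 5].

Pourya, Neumayer, and Unser [1] take the second route and train their models on denoising. We study this task: $H=\mathrm{Id}$, the noise $n\sim\mathcal N(0,\sigma^2\mathrm{Id})$ is independent of $x^\star$, and the reconstruction is unconstrained. We stack the $N_C$ filters into $W\in\mathbb R^{m,N}$, where $m=N_CN$. The SAFI scheme then iterates

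$$T_y(z)=\operatorname*{arg\,min}_{x\in\mathbb R^N}\ \tfrac12\|x-y\|^2+\langle\Lambda(z),|Wx|\rangle. \tag{1}$$

Here, the regularization strength is absorbed into the mask generator $\Lambda\colon\mathbb R^N\to\mathbb R^m_{\ge0}$.

A special case is majorization-minimization regularization (MMR) for the energy

$$\tfrac12\|x-y\|^2+\sum_{c=1}^{N_C}\langle\mathbf 1,\psi_c(B_c|W_cx|)\rangle, \tag{2}$$

with entrywise nonnegative $B_c$ and concave nondecreasing $\psi_c\in\mathcal C^{1,1}$. Its masks are $\Lambda_c(z)=B_c^\top\psi_c'(B_c|W_cz|)$. In [1], replacing them by a three-layer network improves the results, and Lipschitz constraints are suggested as a way to ensure convergence. We ask how far this progress can continue.

Throughout, $W$ is any matrix and $\Lambda$ is any locally Lipschitz map. Both may depend on $\sigma$ and on the distribution of $x^\star$, but not on $y$. We consider three schemes, each with a set $\mathcal S(y)$ of possible outputs and a constant $K$.

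| Scheme | Outputs $\mathcal S(y)$ | $K$ |
|---|---|---|
| MMR | stable fixed points of $T_y$, together with all local minimizers of (2) | $1$ |
| SAFI | stable fixed points of $T_y$ | $2$ |
| Damped SAFI, $\alpha\in(0,1]$ | stable fixed points of $T_y^\alpha=(1-\alpha)\mathrm{Id}+\alpha T_y$ | $2/\alpha$ |

**Outline and Contribution.** Section 2 collects our tools. In Section 3, we show that stable outputs can compress volume by at most a factor $K$ per dimension along the subspaces on which filter responses vanish. This gives an error bound for every individual image (Theorem 1).

For images whose pixels are widely spread at the scale of the noise, the PSNR gain is therefore essentially at most $20\log_{10}K$ dB (Theorem 2). This equals 0 dB for MMR and 6.02 dB for SAFI. The same barrier holds for vanishing noise under every prior that gives no mass to hyperplanes (Corollary 1). Proposition 2 attains the barrier with two convolutional filters and shows that data-driven masks are not subject to it.

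In Section 4, we bound the distance to the Wiener filter for Gaussian images. Theorem 3 covers all stable outputs when the geometric mean of the Wiener gains is below $1/K$. For contractive updates, it suffices that a fraction of the gains stays below $1/2$ (Theorem 4). Both bounds have order $N_C^{-2}$, which Theorem 5 attains for centered priors with non-convolutional filters. We conclude in Section 5.

**Relation to Previous Work.** The theory of solution-driven masks provides existence of fixed points and sufficient conditions for uniqueness, convergence, and stability [1, 4, 5, 6]. We are not aware of a lower bound on their error that holds for all generators.

The closest argument comes from invertible residual networks. If $f$ is $q$-Lipschitz with $q<1$, the inverse of $\mathrm{Id}-f$ has slopes at least $1/(1+q)$ [7, Lem. 2.1 and Rem. 2.2], and there is a corresponding determinant bound [8]. Our factor 2 has the same origin. However, the SAFI denoiser is not invertible and may be multivalued. It collapses directions onto exponentially many subspaces, whose effect has to be controlled.

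If the update operator may depend freely on the data, contractive implicit models represent every locally Lipschitz map [9]. Our results show that the form (1) loses this property. Other performance gaps are known for convex or separable penalties in regression [10, 11] and for quadratic regularizers with a wrong noise model [12].

Several techniques are borrowed. Lemma 1 extends the local formula for the generalized lasso [13] to solution-dependent masks. Fixed points are counted in the manner of Kac and Rice, and (8) is an elementary relative of the small-ball bounds in [14]. An inverse-square law in the redundancy is familiar from quantized frame expansions [15]. Finally, (15) is a local version of the approximate invertibility used in one-bit compressed sensing [16, 17].

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\odot$ for the entrywise product, and $P_V$ for the orthogonal projection onto $V$. Events whose measurability is not evident are bounded in outer probability.

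**Stable Fixed Points.** A fixed point is *stable* if all orbits that start sufficiently close to it remain in any prescribed neighborhood. In particular, all fixed points of a nonexpansive map are stable.

If a map is differentiable at a stable fixed point, its derivative $M$ has spectral radius at most one. Suppose otherwise, and split each displacement as $h=h_++h_-$ according to the eigenvalues of modulus $>1$ and $\le1$. Choose $\epsilon>0$ and norms with $\|Mh_+\|\ge(1+3\epsilon)\|h_+\|$ and $\|Mh_-\|\le(1+\epsilon)\|h_-\|$. Near the fixed point, both components of the remainder are at most $\epsilon\max(\|h_+\|,\|h_-\|)$. There, the cone $\|h_+\|\ge\|h_-\|$ is preserved and $\|h_+\|$ grows by at least the factor $1+2\epsilon$ per step. This contradicts stability.

**Lipschitz Maps.** We use the following facts from [18]. A locally Lipschitz map $\Phi$ from an open subset of $\mathbb R^d$ to $\mathbb R^d$ is differentiable almost everywhere and maps null sets to null sets. For Borel $h\ge0$, it satisfies the area formula

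$$\int\sum_{x\in\Phi^{-1}(u)}h(x)\,du=\int h(x)\,|\det \mathrm D\Phi(x)|\,dx. \tag{3}$$

By Kirszbraun's theorem, a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant.

**Cells and Flats.** Let $w_i$ be the rows of $W$. A *cell* is a nonempty set $F_s=\{x:\operatorname{sign}(Wx)=s\}$ with $s\in\{-1,0,1\}^m$. It is relatively open in its *flat* $V=\{x:\langle w_i,x\rangle=0\text{ whenever }s_i=0\}$. We write $V(x)$ for the flat of the cell containing $x$. There are at most $\binom m\ell\le m^\ell/\ell!$ flats of codimension $\ell$.

**Probabilistic Estimates.** We need four standard bounds.

- The unit ball of $\mathbb R^\ell$ has volume $\omega_\ell\le(2\pi)^{\ell/2}/\sqrt{\ell!}$.
- For $d\ge1$, it holds that $\mathbb P(\chi_d^2\le d-2\sqrt{dt})\le e^{-t}$ [19].
- A standard Gaussian matrix $G\in\mathbb R^{M,N}$ with $M\ge N$ satisfies $\|G\|\le3\sqrt M$ with probability at least $1-e^{-M/2}$.
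- Let $X_1,\dots,X_M$ be i.i.d. with $\mathbb E|X_1|^j\le j!\,\theta c^j$ for all integers $j\ge2$. Bernstein's inequality [20, Thm. 2.10] states that

$$\mathbb P\Big(\frac1M\sum_iX_i-\mathbb EX_1>c\big(2\sqrt{\theta t/M}+t/M\big)\Big)\le e^{-t}. \tag{4}$$

## 3 Limits of Solution-Driven Masks

### 3.1 A Volume Inequality

For a cell $F_s$ with flat $V$, we define

$$f_s(z)=\sum_is_i\Lambda_i(z)w_i,\qquad Z_s(z)=\sum_{i:\,s_i=0}\Lambda_i(z)[-w_i,w_i]\subset V^\perp .$$

For $x\in F_s$, the optimality condition of (1) says that $T_y(z)=x$ if and only if

$$x=P_V(y-f_s(z))\quad\text{and}\quad P_{V^\perp}(y-f_s(z))\in Z_s(z). \tag{5}$$

Hence, every fixed point in $F_s$ solves $\Phi_s(x)=P_Vy$, where $\Phi_s\colon F_s\to V$ is given by $\Phi_s(x)=x+P_Vf_s(x)$. This map does not depend on $y$, because the generator does not see the data.

**Lemma 1.** *For almost every $y$, the following holds at each fixed point $x$ of $T_y$. If $x\in F_s$ and $V=V(x)$, then $\Phi_s$ is differentiable at $x$, and $T_{y'}(z)=P_V(y'-f_s(z))$ for all $(y',z)$ near $(y,x)$.*

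*Proof.* It suffices to treat one cell. Write $y=u+v$ with $u\in V$ and $v\in V^\perp$. For almost every $u$, the fiber $\Phi_s^{-1}(u)$ contains only points of differentiability. By (3), applied on a compact exhaustion of $F_s$, almost every fiber is also countable.

Consider the slack

$$\operatorname{sl}(y,z)=\min_{\xi\in V^\perp,\ \|\xi\|=1}\Big(\sum_{i:\,s_i=0}\Lambda_i(z)|\langle w_i,\xi\rangle|-\langle\xi,y-f_s(z)\rangle\Big),$$

which is continuous and is read as $+\infty$ if $V=\mathbb R^N$. It is nonnegative exactly when the second condition in (5) holds. It vanishes exactly when $P_{V^\perp}(y-f_s(z))$ lies on the boundary of $Z_s(z)$ in $V^\perp$.

Let $Y$ be the set of all $y$ that have a fixed point in $F_s$ with zero slack. It is the projection of a closed subset of $F_s\times\mathbb R^N$, and hence measurable. If $u$ has a countable fiber, the section of $Y$ over $u$ is a countable union of boundaries of convex sets. Thus, $Y$ is null by Fubini's theorem.

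For $y\notin Y$, the slack is positive at each fixed point $x\in F_s$. For $(y',z)$ near $(y,x)$, it stays positive and $P_V(y'-f_s(z))$ stays in $F_s$. The claim now follows from (5). ∎

**Proposition 1.** *For each of the three schemes and each flat $V$ of dimension $d$, there are a Borel set $\Omega_V\subset V$ and a map $\Phi_V\colon\Omega_V\to V$ with the following properties.*

*i) For almost every $y$, each $x\in\mathcal S(y)$ with $V(x)=V$ lies in $\Omega_V$ and satisfies $\Phi_V(x)=P_Vy$.*

*ii) Every Borel function $h\ge0$ on $V$ satisfies*

$$\int_V\sum_{x\in\Phi_V^{-1}(u)}h(x)\,du\le K^d\int_Vh(x)\,dx. \tag{6}$$

*Proof.* Let $\Omega_V$ consist of those points of the cells $F_s$ with flat $V$ at which $\Phi_s$ is differentiable and $|\det\mathrm D\Phi_s|\le K^d$. Set $\Phi_V=\Phi_s$ there. Then, ii) follows from (3).

For i), take $y$ as in Lemma 1 and a stable fixed point $x\in F_s$ of $T_y^\alpha$, where $\alpha=1$ is allowed. For $z\in V$ near $x$, we have that

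$$T_y^\alpha(z)=z-\alpha\big(\Phi_s(z)-\Phi_s(x)\big)\in V.$$

Stability within $V$ forces $|1-\alpha\nu|\le1$ for each eigenvalue $\nu$ of $\mathrm D\Phi_s(x)$. Hence, $|\nu|\le2/\alpha$, which proves the claim for both SAFI schemes.

For MMR, the objective in (1), up to a constant, majorizes (2) and touches it at $z$. Thus, local minimizers of (2) are fixed points. On $F_s$, the map $|W\cdot|$ is linear and the regularizer is concave. The gradient of (2) along $V$ is $\Phi_s-P_Vy$, so $\mathrm D\Phi_s(x)$ is symmetric with eigenvalues at most one. These eigenvalues are nonnegative at a local minimizer. They are also nonnegative at a stable fixed point, where $|1-\nu|\le1$. Hence, $|\det\mathrm D\Phi_s(x)|\le1$. ∎

The next result holds for a fixed image, even if $W$ and $\Lambda$ are designed with knowledge of it.

**Theorem 1.** *For every $x^\star\in\mathbb R^N$, every flat $V$ of dimension $d$, and every $r\ge0$,*

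$$\mathbb P\big(\exists x\in\mathcal S(y):V(x)=V,\ \|x-P_Vx^\star\|\le r\big)\le\mathbb P\big(\sigma^2\chi_d^2\le K^2r^2\big). \tag{7}$$

*Consequently, for $t>0$ and with probability at least $1-e^{-t}$, every $x\in\mathcal S(y)$ satisfies*

$$\|x-x^\star\|^2\ge\operatorname{dist}(x^\star,V(x))^2+\frac{\sigma^2}{K^2}\Big(N-\ell-2\sqrt{Nt_\ell}\Big),$$

*where $\ell=\operatorname{codim}V(x)$ and $t_\ell=t+\log\big((N+1)\binom m\ell\big)$.*

*Proof.* Let $\mathcal B\subset V$ be the ball of radius $r$ around $P_Vx^\star$. Up to a null set, the event in (7) implies that $P_Vy\in\Phi_V(\mathcal B\cap\Omega_V)$. By (6), this set has at most the volume of a ball of radius $Kr$. Now, $P_Vy$ is an isotropic Gaussian vector in $V$. Among all sets of a given volume, the ball around its mean has the largest probability. This proves (7).

The second claim follows from Pythagoras' theorem, the $\chi^2$ bound, and a union bound over all flats. ∎

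### 3.2 The Six-Decibel Barrier

We call a random image *$p$-spread* if, for each pixel $j$ and each interval $I$ of length $\sigma$,

$$\mathbb P\big(x_j^\star\in I\mid(x_i^\star)_{i\ne j}\big)\le p\quad\text{almost surely}.$$

The pixels may be dependent, and their distribution may be discrete.

**Theorem 2.** *Let $x^\star$ be $p$-spread and let $\epsilon\in(0,1)$. For all $W$ and $\Lambda$, it holds that*

$$\mathbb P\Big(\exists x\in\mathcal S(y):\ \frac{\|x-x^\star\|^2}N\le(1-\epsilon)\frac{\sigma^2}{K^2}\Big)\le\exp\Big(-N\Big(\frac{\epsilon^2}4-6\sqrt{N_Cp}\Big)\Big).$$

*Proof.* First, we show that a flat $V$ of codimension $\ell\ge1$ rarely passes near $x^\star$. Let the rows of $U\in\mathbb R^{\ell,N}$ form an orthonormal basis of $V^\perp$. By the Cauchy–Binet formula, some set $S$ of $\ell$ columns satisfies $|\det U_S|\ge\binom N\ell^{-1/2}$.

Condition on the pixels outside $S$, and partition $\mathbb R^S$ into a fixed grid of cubes of side $\sigma$. By the tower property, each cube has conditional probability at most $p^\ell$. Since $\|U_S\|\le1$, a cube that meets $\{\|Ux\|\le\sigma\sqrt N\}$ lies within $\{\|Ux\|\le2\sigma\sqrt N\}$. Comparing volumes gives

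$$\mathbb P\big(\operatorname{dist}(x^\star,V)\le\sigma\sqrt N\big)\le\binom N\ell^{1/2}\omega_\ell\,(2p\sqrt N)^\ell\le\frac{(2\sqrt{2\pi}\,pN)^\ell}{\ell!}. \tag{8}$$

This also holds for $\ell=0$.

Next, Markov's inequality for $\exp(-\epsilon\chi^2_{N-\ell}/2)$ and the estimate $\log(1+\epsilon)\ge\epsilon-\epsilon^2/2$ yield

$$\mathbb P\big(\chi_{N-\ell}^2\le(1-\epsilon)N\big)\le e^{\epsilon(1-\epsilon)N/2}(1+\epsilon)^{-(N-\ell)/2}\le2^{\ell/2}e^{-\epsilon^2N/4}.$$

As $K\ge1$, an output with the stated error has its flat within distance $\sigma\sqrt N$ of $x^\star$. We apply (7) conditionally on $x^\star$ and sum over the flats. This bounds the probability by

$$e^{-\epsilon^2N/4}\sum_{\ell\ge0}\frac{(4\sqrt\pi\,N_CpN^2)^\ell}{(\ell!)^2}\le e^{-\epsilon^2N/4}\Big(\sum_{\ell\ge0}\frac{(3N\sqrt{N_Cp})^\ell}{\ell!}\Big)^2,$$

which is the claim. ∎

Theorem 1 also applies to priors of low dimension, provided that they are curved.

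**Corollary 1.** *Fix $N$, $N_C$, and the scheme. Assume that $\mathbb P(\langle w,x^\star\rangle=0)=0$ for all $w\ne0$. For each $\sigma$, choose any $W$ and $\Lambda$ and any estimator with $\hat x\in\mathcal S(y)$ almost surely. Then,*

$$\liminf_{\sigma\to0}\frac{\mathbb E\|\hat x-x^\star\|^2}{N\sigma^2}\ge\frac1{K^2}.$$

*Proof.* The function $h(r)=\sup_{\|w\|=1}\mathbb P(|\langle w,x^\star\rangle|\le r)$ tends to zero as $r\to0$. Otherwise, compactness of the sphere and Fatou's lemma would give a hyperplane of positive mass.

If $\|\hat x-x^\star\|^2\le t\sigma^2$, then either $V(\hat x)=\mathbb R^N$ or the hyperplane of some nonzero row of $W$ lies within distance $\sigma\sqrt t$ of $x^\star$. By (7),

$$\mathbb P\big(\|\hat x-x^\star\|^2>t\sigma^2\big)\ge\mathbb P(\chi_N^2>K^2t)-m\,h(\sigma\sqrt t).$$

We integrate over $t$ and apply Fatou's lemma. ∎

**Remark 1.** The assumption holds for any density on a compact connected real-analytic submanifold that spans $\mathbb R^N$. If its dimension is $d$, the nearest-point projection has mean squared error $(d+o(1))\sigma^2$. In contrast, stable SAFI outputs incur at least $(N/4-o(1))\sigma^2$.

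**Remark 2.** At $\sigma=25/255$, the PSNR of 29.05 dB reported in [1] is a gain of about 8.9 dB. This is consistent with Theorem 2, since natural images are not widely spread at that noise level. By Theorem 1, stable fixed points can only achieve such a gain on large images by making many filter responses vanish exactly.

**Remark 3.** For invertible $H$, the substitution $u=Hx$ replaces $(W,\Lambda)$ by $(WH^{-1},\Lambda\circ H^{-1})$ and preserves stability. Hence, Theorems 1 and 2, Corollary 1, and Theorem 3 below also hold in that case, with hypotheses and errors stated for $Hx^\star$.

### 3.3 Sharpness and Comparison with Data-Driven Masks

Let $Q=\mathbf 1\mathbf 1^\top/N$ be the projection onto the constant images.

**Proposition 2.** *Let $\alpha\in(0,1]$, $K=2/\alpha$, $\epsilon\in(0,1)$, and $L\in\mathbb N$. There is an integer $L_0$ such that, for every $N$, there are two circulant filters and two bounded Lipschitz generators with the following properties. Let $x^\star\in\{L_0+1,\dots,L_0+L\}^N$ and $\|n\|_\infty\le1/32$.*

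*i) With the first generator, $T_y^\alpha$ has a stable fixed point $x$ with*

$$\|x-x^\star\|\le(1+\epsilon)\big(\|n\|/K+\|Qn\|\big).$$

*If $\alpha=1$, the iterations converge to it from every initialization.*

*ii) With the second generator, applied once to the data, $\|T_y(y)-x^\star\|\le\epsilon\|n\|+\|Qn\|$.*

*Proof.* Let $\operatorname{tri}$ be the 1-periodic function that equals $t$ on $[-\frac14,\frac14]$ and $\frac12-t$ on $[\frac14,\frac34]$. We use

$$W_\pm=\gamma Q\pm(\mathrm{Id}-Q),\qquad\Lambda_\pm(z)=\kappa\max(\pm\operatorname{tri}(z),0),$$

where the masks act pixelwise. For the first generator, choose $\kappa\in(0,K-1)$ with $K/(1+\kappa)\le\sqrt{1+\epsilon}$. Then, choose $\gamma\in(0,\epsilon]$ so small that

$$1-\kappa\gamma\ge(1+\epsilon)^{-1/2},\qquad q:=\max\big(|1-\alpha(1+\kappa)|,\,1-\alpha\big)+\alpha\kappa\gamma<1.$$

The second generator has $\kappa$ replaced by one. Finally, choose $L_0$ with $\gamma(L_0-K)>L+1+2K$.

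For the all-positive sign pattern, $f_s$ equals

$$f(z)=\kappa(\mathrm{Id}-Q)\operatorname{tri}(z)+\kappa\gamma Q|\operatorname{tri}(z)|.$$

Both generators satisfy $\|f(z)\|_\infty\le K$. Hence, the entries of $y-f(z)$ lie in $[L_0-K,L_0+L+1+K]$, and all its filter responses are positive. By (5), we get that $T_y(z)=y-f(z)$ for every $z$. Moreover, $\operatorname{tri}(x^\star+e)=e$ whenever $\|e\|_\infty\le1/4$. For the second generator, this gives $T_y(y)-x^\star=Qn-\gamma Q|n|$, which proves ii).

For i), a point $x^\star+e$ with $\|e\|_\infty\le1/4$ is fixed if and only if

$$e=\frac{(\mathrm{Id}-Q)n}{1+\kappa}+Qn-\kappa\gamma Q|e|.$$

The right-hand side is a $\kappa\gamma$-contraction in both the Euclidean and the maximum norm. Its fixed point satisfies $\|e\|_\infty\le3\sqrt2\,\|n\|_\infty<1/4$ and

$$\|e\|\le\frac{\|n\|/(1+\kappa)+\|Qn\|}{1-\kappa\gamma},$$

which implies the stated bound. Near $x^\star+e$, the map $T_y^\alpha$ is $q$-Lipschitz, so this fixed point is stable. If $\alpha=1$, then $f$ is globally Lipschitz with constant $\kappa(1+\gamma)=q$. ∎

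Now, let the pixels be independent and uniform on these $L$ levels. For $\sigma<1$, the image is $(1/L)$-spread regardless of $L_0$. Let $N\to\infty$ with $\sigma^2\log N\to0$. With probability tending to one, $\|n\|_\infty\le1/32$, $\|n\|^2=(1+o(1))N\sigma^2$, and $\|Qn\|=o(\|n\|)$.

For any fixed $N_C\ge2$ and large $L$, the bounds of Theorem 2 and Proposition 2 are therefore arbitrarily close. The constant $K$ cannot be improved. On the same images, masks computed from the data gain about $20\log_{10}(1/\epsilon)$ dB or more.

**Remark 4.** Damping does not change the set of fixed points. Thus, Proposition 2 with small $\alpha$ shows that $T_y$ can have fixed points with arbitrarily large gain. The stability assumption in Theorem 2 is therefore necessary.

## 4 Gaussian Images

Let $x^\star\sim\mathcal N(\mu,\Sigma)$, where $\Sigma$ has eigenvalues $\tau_j^2>0$. The data have covariance $\Sigma_y=\Sigma+\sigma^2\mathrm{Id}$. The optimal estimator is the Wiener filter

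$$\bar x=\mu+A(y-\mu),\qquad A=\Sigma\Sigma_y^{-1}.$$

Its gains are $a_j=\tau_j^2/(\tau_j^2+\sigma^2)$, and $a_j<1/2$ exactly when $\tau_j<\sigma$. Further, $\bar x$ has covariance $\bar\Sigma=A\Sigma_yA$, with smallest eigenvalue $\rho^2=a_{\min}\tau_{\min}^2$. The risk per pixel of an estimator $\hat x$ exceeds the optimal one by

$$\mathcal E=\mathbb E\|\hat x-\bar x\|^2/N.$$

### 4.1 Lower Bounds on the Excess Risk

**Theorem 3.** *Assume that $\Delta=-\frac1N\sum_j\log(Ka_j)$ is positive. For all $W$ and $\Lambda$, with probability at least $1-e^{-N\Delta/2}$, every $x\in\mathcal S(y)$ satisfies*

$$\frac{\|x-\bar x\|^2}N\ge\frac{(Ka_{\min}\rho)^2\Delta^3}{64\,N_C^2}.$$

*Proof.* Set $\epsilon=Ka_{\min}(\Delta/4)^{3/2}/N_C$ and $r=\epsilon\rho\sqrt N$, so that the right-hand side equals $r^2/N$. Since $Ka_{\min}\le e^{-\Delta}$, we have that $\epsilon\le\Delta/8$.

Fix a flat $V$ of dimension $d=N-\ell$. Let $E_V$ be the event that some $x\in\mathcal S(y)$ has $V(x)=V$ and $\|x-\bar x\|\le r$. If $\varphi$ denotes the density of $y$, Proposition 1 gives

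$$\mathbb P(E_V)\le\int_V\sum_{x\in\Phi_V^{-1}(u)}\int_{V^\perp}\mathbf 1\{\|\bar x(u+v)-x\|\le r\}\,\varphi(u+v)\,dv\,du. \tag{9}$$

In the inner integral, the admissible $v$ form a set of volume at most $\omega_\ell(r/a_{\min})^\ell$. With $\|h\|_*^2=\langle h,\bar\Sigma^{-1}h\rangle$, the density reads

$$\varphi(y)=\frac{\det A}{(2\pi)^{N/2}\sqrt{\det\bar\Sigma}}\,e^{-\|\bar x(y)-\mu\|_*^2/2}.$$

On the admissible set, $\|\bar x-x\|_*^2\le\epsilon^2N$. Hence, Young's inequality gives

$$\|\bar x-\mu\|_*^2\ge\frac{\|x-\mu\|_*^2}{1+\epsilon}-\epsilon N.$$

The inner integral is thus bounded by a function of $x$ alone, to which (6) applies.

By Jacobi's identity for complementary minors, the compression of $\bar\Sigma^{-1}$ to $V$ has determinant at least $\rho^{2\ell}/\det\bar\Sigma$. Therefore,

$$\int_V\exp\Big(-\frac{\|x-\mu\|_*^2}{2(1+\epsilon)}\Big)dx\le\big(2\pi(1+\epsilon)\big)^{d/2}\rho^{-\ell}\sqrt{\det\bar\Sigma}.$$

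We insert these estimates into (9) and use $K^N\det A=e^{-N\Delta}$ to get

$$\mathbb P(E_V)\le\frac{e^{(\epsilon-\Delta)N}}{\sqrt{\ell!}}\Big(\frac{\epsilon\sqrt N}{Ka_{\min}}\Big)^\ell.$$

Since $m\epsilon\sqrt N/(Ka_{\min})=(N\Delta/4)^{3/2}$, the sum over all flats is at most

$$e^{(\epsilon-\Delta)N}\sum_{\ell\ge0}\Big(\frac{(N\Delta/4)^\ell}{\ell!}\Big)^{3/2}\le e^{(\epsilon-\Delta+3\Delta/8)N}\le e^{-N\Delta/2}.\qquad∎$$

For MMR, the assumption $\Delta>0$ always holds. For SAFI and a white prior, it holds exactly when the signal is weaker than the noise.

Next, we turn to the Lipschitz constraints suggested in [1]. We call $(W,\Lambda)$ *$q$-contractive* if every $T_y$ is $q$-Lipschitz, where $q<1$. As $T_y(z)$ is nonexpansive in $y$, the unique fixed point then satisfies

$$\|\hat x(y)-\hat x(y')\|\le\frac{\|y-y'\|}{1-q}. \tag{10}$$

A sufficient condition is $\|W\|\operatorname{Lip}(\Lambda)\le q$. Indeed, for $x=T_y(z)$ and $x'=T_y(z')$, strong convexity gives $\|x-x'\|^2\le\langle\Lambda(z)-\Lambda(z'),|Wx'|-|Wx|\rangle$.

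**Theorem 4.** *Let $D=\frac1N\sum_j(1-2a_j)_+$. The fixed point of any $q$-contractive SAFI scheme satisfies*

$$\mathcal E\ge\frac{\rho^2\,(D-2/N)_+^3}{152\,N_C^2}.$$

*Proof.* Since $D\le1$, we may assume that $\mathcal E\le\rho^2$. Take $y$ as in Lemma 1 such that $\hat x$ has a Jacobian $J$ at $y$. Put $x=\hat x(y)$, $V=V(x)$, and $\ell=\operatorname{codim}V$.

For $y'$ near $y$, Lemma 1 shows that $x'=\hat x(y')$ lies in $V$ and equals $T_y(x')+P_V(y'-y)$. Hence,

$$\|x'-x-P_V(y'-y)\|=\|T_y(x')-T_y(x)\|\le\|x'-x\|.$$

Squaring and letting $y'\to y$ gives $J+J^\top\succeq P_V$. Let $\Pi$ be the spectral projection of $A$ for the gains below $1/2$. Then, $2\operatorname{tr}(\Pi(J-A))\ge ND-\ell$.

On the range of $\Pi$, the eigenvalues of $\Sigma_y^{-1}=A^2\bar\Sigma^{-1}$ are at most $1/(4\rho^2)$. Gaussian integration by parts and the Cauchy–Schwarz inequality now yield

$$ND-\mathbb E\ell\le2\,\mathbb E\big\langle\hat x-\bar x,\Pi\Sigma_y^{-1}(y-\mu)\big\rangle\le N\sqrt{\mathcal E}/\rho. \tag{11}$$

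It remains to bound $\mathbb E\ell$. For a fixed flat $V'$ of codimension $k\ge1$, the density of $P_{V'^\perp}\bar x$ is at most $(2\pi\rho^2)^{-k/2}$. Thus, $\mathbb P(\operatorname{dist}(\bar x,V')\le t\rho)\le t^k/\sqrt{k!}$. For $t=k^{3/2}/(9m)$, the probability that any such flat is this close is at most $(mt)^k/(k!)^{3/2}\le2^{-k}$. Outside this event, $\ell=k$ implies that $k\le(9m\|\hat x-\bar x\|/\rho)^{2/3}$. By Jensen's inequality,

$$\mathbb E\ell\le\sum_{k\ge1}k2^{-k}+N\big(81N_C^2\mathcal E/\rho^2\big)^{1/3}.$$

With (11) and $\mathcal E\le\rho^2$, this gives $D-2/N\le(1+81^{1/3})(N_C^2\mathcal E/\rho^2)^{1/3}$. Finally, $(1+81^{1/3})^3<152$. ∎

**Remark 5.** The threshold $1/2$ is exact. Let $\mu=0$, let the rows of $W$ be orthonormal eigenvectors of $\Sigma$, and set $\Lambda_j(z)=\min(\sigma^2/\tau_j^2,q)\,|\langle w_j,z\rangle|$. This one-channel scheme is $q$-contractive, and its fixed point is the linear filter with gains $\max(a_j,1/(1+q))$. If all $\tau_j>\sigma$, it equals the Wiener filter for $q$ near one. In general, its excess risk tends to a limit of at most $\sigma^2D/2$ as $q\to1$. Hence, for fixed $\sigma$, bounded $N_C$, and $\rho$ bounded from below, contractive schemes can have vanishing excess risk as $N\to\infty$ if and only if $D\to0$.

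### 4.2 A Matching Construction

**Theorem 5.** *For all $\kappa>0$ and $q\in(0,1)$, there is a constant $C_{\kappa,q}$ with the following property. Let $N_C\ge1$, let $N\ge N_0(N_C,\kappa,q)$, and assume that $\mu=0$ and $\tau_j^2\ge\sigma^2/\kappa$ for all $j$. Then, there are $W\in\mathbb R^{N_CN,N}$, not necessarily convolutional, and a bounded generator $\Lambda$ such that*

$$\|W\|\operatorname{Lip}(\Lambda)\le q\qquad\text{and}\qquad\mathcal E\le C_{\kappa,q}\,\sigma^2/N_C^2.$$

Under these assumptions, $\rho^2\ge\sigma^2/(\kappa+\kappa^2)$. Hence, if $D$ is bounded from below, the least excess risk of $q$-contractive schemes has exactly the order $\sigma^2N_C^{-2}$. If $\Delta$ is bounded from below, Theorem 3 shows that merely stable schemes do not improve this order.

The construction uses two random filter banks. The first has constant masks and produces the required shrinkage up to an error of order $N_C^{-1/2}$. This error has a small Lipschitz constant at scales above a multiple of $1/N_C$. The masks of the second bank can therefore cancel it down to that scale without destroying contractivity.

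**Lemma 2.** *For each $\eta\in(0,1]$, there is $C_\eta$ such that the following holds for all integers $k\ge C_\eta$ and $N\ge N_0(k,\eta)$. For every probability measure $\nu$ on the unit sphere of $\mathbb R^N$, there are $U\in\mathbb R^{2kN,N}$ with $\|U\|\le5$ and a bounded $\eta$-Lipschitz map $\Gamma\colon\mathbb R^N\to\mathbb R_{\ge0}^{2kN}$ such that*

$$\int\big\|U^\top\big(\Gamma(z)\odot\operatorname{sign}(Uz)\big)-z\big\|^2d\nu(z)\le\frac{C_\eta}{k^2}. \tag{12}$$

*Proof.* Below, $C$ denotes absolute constants. Let $B\ge9$ be a constant that we later choose depending on $\eta$, and let $k\ge B$. Put $M=kN$, $\delta=1/k$, and $\theta=B\delta\le1$. Draw independent standard Gaussian matrices $G,G'\in\mathbb R^{M,N}$, and let $U$ stack $G/\sqrt M$ and $G'/\sqrt M$. All limits refer to $N\to\infty$. By rotation invariance, they are uniform in the fixed unit vector $z$.

Let $s_\theta(t)=\max(-1,\min(1,t/\theta))$. For $g_0\sim\mathcal N(0,1)$, define

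$$b=\mathbb E[g_0s_\theta(g_0)]=\frac{\mathbb P(|g_0|\le\theta)}\theta,\qquad\beta=\mathbb E|s_1(g_0)|,\qquad\varsigma^2=\frac{\delta\,\mathbb Es_\theta(g_0)^2}{b^2},\qquad c=\frac{2\varsigma}{\pi\beta}.$$

These satisfy $b\in[2/3,1]$, $\beta\ge1/2$, $\varsigma^2\le3\delta$, and $c\le3\sqrt\delta\le1$. For unit $z$, we set

$$e(z)=z-\frac{G^\top s_\theta(Gz)}{bM},\qquad\Gamma_0(z)=\frac1{\sqrt M}\begin{pmatrix}b^{-1}(1-c)\,\mathbf 1\\ \beta^{-1}\big(|G'e(z)|+G'e(z)\odot s_1(G'z)\big)\end{pmatrix}.$$

Then, $\mathbb Ee(z)=0$ and $\Gamma_0(z)\ge0$.

*Step 1: Accuracy of $\Gamma_0$.* Fix $z$ and write $e=e(z)$. The component $\langle e,z\rangle$ is an average of $M$ centered i.i.d. variables. Given $Gz$, the component of $e$ in $z^\perp$ is centered isotropic Gaussian with variance $\|s_\theta(Gz)\|^2/(bM)^2$ per coordinate. By the law of large numbers,

$$\langle e,z\rangle\to0\quad\text{and}\quad\|e\|\to\varsigma\quad\text{in }L^2. \tag{13}$$

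The first bank contributes $(1-c)(z-e+r_1)$ to $U^\top(\Gamma_0(z)\odot\operatorname{sign}(Uz))$, where

$$r_1=\frac{G^\top(\operatorname{sign}(Gz)-s_\theta(Gz))}{bM}.$$

Only rows $g$ with $|\langle g,z\rangle|\le\theta$ enter $r_1$. Thus, $\|\mathbb Er_1\|\le\theta^2$ and $\mathbb E\|r_1-\mathbb Er_1\|^2\le\delta\theta/b$, so that $\mathbb E\|r_1\|^2\le3\theta^2$.

Given $G$, the second bank contributes the average of $M$ independent copies of

$$\beta^{-1}g\,\operatorname{sign}\langle g,z\rangle\,\big(|\langle g,e\rangle|+\langle g,e\rangle s_1(\langle g,z\rangle)\big),\qquad g\sim\mathcal N(0,\mathrm{Id}).$$

The mean of this vector is $(2/\beta)$-Lipschitz in $e$. For $e\perp z$, independence shows that it equals $e+\frac2{\pi\beta}\|e\|z$. The total variance of the average is at most $4(N+2)\|e\|^2/(\beta^2M)$. By (13), this contribution is $e+cz+r_2$ with $\mathbb E\|r_2\|^2\le C\delta^2+o(1)$.

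The two contributions add up to $z+ce+(1-c)r_1+r_2$. For large $N$, we obtain that

$$\mathbb E\big\|U^\top\big(\Gamma_0(z)\odot\operatorname{sign}(Uz)\big)-z\big\|^2\le C\theta^2. \tag{14}$$

*Step 2: Increments of $e$.* We claim that, for fixed $z$ and with probability tending to one,

$$\|e(z')-e(z)\|\le CB^{-1/2}\max(\theta,\|z'-z\|)\quad\text{for all unit }z'. \tag{15}$$

Fix unit vectors $z_1,z_2,u$ and put $r=\|z_1-z_2\|$. Join $z_1$ to $z_2$ by a unit-speed great-circle arc $\zeta$ of length at most $2r$. The variable $X=(s_\theta(\langle g,z_1\rangle)-s_\theta(\langle g,z_2\rangle))\langle g,u\rangle$ satisfies

$$|X|\le\frac1\theta\int\mathbf 1\{|\langle g,\zeta(t)\rangle|\le\theta\}\,|\langle g,\dot\zeta(t)\rangle|\,|\langle g,u\rangle|\,dt.$$

The event in the indicator has probability at most $\theta$. Given a value of $\langle g,\zeta(t)\rangle$ in $[-\theta,\theta]$, the other two inner products are Gaussian with absolute mean and variance at most one. The inequalities of Cauchy–Schwarz and Minkowski give $\mathbb E|X|^j\le j!\,\theta(Cr/\theta)^j$ for $j\ge2$.

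We apply (4) with $M\theta=BN$ and let $u$ range over a $\frac12$-net of the sphere with at most $5^N$ points. For $t\ge1$, this yields

$$\mathbb P\big(\|e(z_1)-e(z_2)\|>CtB^{-1/2}r\big)\le5^Ne^{-tN}. \tag{16}$$

Now, consider the cap $\|z'-z\|\le R$. Let $\mathcal N_0=\{z\}$, and for $j\ge1$ choose a $2^{-j}R$-net $\mathcal N_j$ of the cap with at most $5^{jN}$ points. Apply (16) with $t=6j$ to all pairs in $\mathcal N_{j-1}\times\mathcal N_j$. The total failure probability is at most

$$\sum_{j\ge1}5^{3jN}e^{-6jN}\le\sum_{j\ge1}e^{-jN}.$$

Successive net approximations of $z'$ are at most $3\cdot2^{-j}R$ apart, and $e$ is continuous. Outside the failure event, summing the increments gives $\|e(z')-e(z)\|\le CB^{-1/2}R$ on the cap. We use this for the radii $R=2,1,\frac12,\dots$ that are at least $\theta$. Their number does not depend on $N$, and (15) follows.

*Step 3: Increments of $\Gamma_0$.* Call $z$ *good* if (15) holds, if $\|G\|,\|G'\|\le3\sqrt M$, and if $h=G'e(z)$ satisfies $\frac1M\sum_ih_i^4\le28\delta^2$. By (13), the last average tends to $3\varsigma^4\le27\delta^2$ in probability. Hence, each $z$ is good with probability tending to one.

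A good $z$ satisfies $\|\Gamma_0(z)\|\le5$. Splitting the entries of $h$ at the magnitude $B^{-1/2}$ gives, for every unit $z'$,

$$\frac1{\sqrt M}\big\|h\odot\big(s_1(G'z')-s_1(G'z)\big)\big\|\le3B^{-1/2}\|z'-z\|+2\sqrt{28}\,\delta B^{1/2}.$$

The remaining terms of $\beta(\Gamma_0(z')-\Gamma_0(z))$ have norm at most $6\|e(z')-e(z)\|$. Since $\delta B^{1/2}=\theta B^{-1/2}$, we can choose $B$ depending only on $\eta$ such that

$$\|\Gamma_0(z')-\Gamma_0(z)\|\le\eta\max(\theta,\|z'-z\|)\quad\text{for all good }z\text{ and unit }z'. \tag{17}$$

*Step 4: Extension.* For large $N$, Fubini's theorem and Markov's inequality provide a realization of $(G,G')$ with two properties. The points that are not good have $\nu$-measure at most $\theta^2/2$, and the $\nu$-integral of the squared norm in (14) is at most $C\theta^2$. In particular, good points exist and $\|U\|\le3\sqrt2\le5$.

Take a maximal $\theta$-separated set of good points. By (17), $\Gamma_0$ is $\eta$-Lipschitz on it. We extend this restriction by Kirszbraun's theorem and project onto the convex set $\{v\ge0:\|v\|\le5\}$. This defines $\Gamma$.

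At good points, (17) gives $\|\Gamma(z)-\Gamma_0(z)\|\le2\eta\theta$. At all other unit vectors, the norm in (12) is at most 26. Thus, the integral in (12) is at most $C\theta^2=CB^2/k^2$. ∎

*Proof of Theorem 5.* Let $\eta=\min(1,q/(5\kappa))$ and $k=\lfloor N_C/2\rfloor$. If $k<C_\eta$, the choice $\Lambda=0$ has $\mathcal E\le\sigma^2$, which suffices after enlarging $C_{\kappa,q}$.

Otherwise, set $S=\sigma\Sigma^{-1/2}$, so that $\|S\|^2\le\kappa$ and $y-\bar x=S^2\bar x$. The vector $\xi=S\bar x$ has covariance $\sigma^2A$. With $R^2=\sigma^2\operatorname{tr}A\le\sigma^2N$, it satisfies

$$\mathbb E(\|\xi\|-R)^2\le\operatorname{Var}(\|\xi\|^2)/R^2\le2\sigma^2.$$

We apply Lemma 2 to the distribution of $z=\xi/\|\xi\|$ and define

$$W=US,\qquad\Lambda(x)=R\,\Gamma(Sx/R),$$

adding a zero channel if $N_C$ is odd. Then, $\|W\|\operatorname{Lip}(\Lambda)\le5\kappa\eta\le q$.

By (5), $\bar x$ is the fixed point for the data $y'=\bar x+W^\top(\Lambda(\bar x)\odot\operatorname{sign}(W\bar x))$. Further,

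$$y-y'=RS\Big(\xi/R-U^\top\big(\Gamma(\xi/R)\odot\operatorname{sign}(Uz)\big)\Big).$$

Replacing $\xi/R$ by $z$ changes the bracket by at most $6\,\big|\|\xi\|-R\big|/R$. From (10) and (12), we conclude that

$$\mathcal E\le\frac{\mathbb E\|y-y'\|^2}{(1-q)^2N}\le\frac{2\kappa\sigma^2}{(1-q)^2}\Big(\frac{C_\eta}{k^2}+\frac{72}N\Big).$$

For $N\ge N_C^2$, this is the claim. ∎

## 5 Conclusion

We have shown that the accuracy of solution-driven ℓ₁ denoising is limited by the stability of its fixed points, regardless of the size of the mask generator. For widely spread images, the sharp limit is a gain of 6.02 dB. For centered Gaussian images with a spectrum that is bounded from below and partly under the noise level, the best contractive schemes have excess risk of order $N_C^{-2}$. The proofs also identify two ways past the first limit. Each halving of the damping step raises it by 6.02 dB, and giving the generator access to the data removes it.

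Our constants are not optimized and do not predict the PSNR of the trained models in [1]. The lower bounds cover the architectures of [1] without pixel constraints, whereas the constructions use more general filters and generators. We leave open whether small zero-mean convolution kernels attain the rate $N_C^{-2}$, and what replaces the barrier for non-invertible forward operators.
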